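# High-Accuracy Finite-Sum Minimization without Full Gradients: $\tilde O(d+nd^{2/3})$ Component Subgradients Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced methods minimize an average of $n$ convex functions without computing a full gradient at every step, but their complexity grows polynomially with the condition number. Cutting-plane methods depend only logarithmically on conditioning and accuracy. In dimension $d$, however, they use $\tilde O(d)$ full gradients, or $\tilde O(nd)$ component calls. We prove that $\tilde O(d+nd^{2/3})$ component calls suffice for all $n$ and $d$ and for arbitrary Lipschitz convex components. The dependence on the accuracy is polylogarithmic. In particular, a sum of up to $d^{1/3}$ convex functions costs no more than a single function, which is optimal up to logarithmic factors. The same bound holds for finding a common point of $n$ convex sets given by separation oracles. The proof rests on a new cutting-plane center that tolerates Gaussian perturbations and moves slowly in two norms at once. Our bounds count oracle calls, and we do not claim polynomial running time.

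## 1 INTRODUCTION

We study the finite-sum problem

$$
\min_{x\in\mathbb B}\Big[f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big],\tag{1}
$$

where $\mathbb B$ is the Euclidean unit ball of $\mathbb R^d$ and each $f_i$ is convex. One oracle call returns the value and a subgradient of one component, so a full gradient costs $n$ calls.

**Variance reduction.** When the components are $L$-smooth and $f$ is $\mu$-strongly convex, SVRG (Johnson and Zhang, 2013) and SARAH (Nguyen et al., 2017) converge linearly with only occasional full gradients. Medyakov et al. (2025) remove these as well by accumulating gradients along a shuffled epoch. Their methods use $O(n\frac L\mu\log\frac1\varepsilon)$ calls. Guarantees of this kind deteriorate polynomially in $L/\mu$ and give no linear rate for non-smooth components.

**Cutting planes.** A cutting-plane method keeps a convex body containing a minimizer and cuts it with the gradient of $f$ at a suitable center. It needs $\tilde O(d)$ steps whatever the conditioning. The gradient of a single component does not give a valid cut, so every step costs $n$ calls.

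This leaves a basic question: does the finite-sum structure help only when the problem is well conditioned? We show that it helps for every convex finite sum.

## 2 BRIEF LITERATURE REVIEW

**Dimension-free methods.** For smooth strongly convex sums, Katyusha (Allen-Zhu, 2017) uses $\tilde O(n+\sqrt{nL/\mu})$ calls. Woodworth and Srebro (2016) prove that this is optimal when the dimension may grow with the other parameters. For non-convex sums with individually smooth components, Peng et al. (2026) prove the $\sqrt n$ lower bound that Medyakov et al. (2025) left open.

**Dimension-dependent methods.** One convex function can be minimized with $\tilde O(d)$ calls (Nemirovski and Yudin, 1983; Vaidya, 1996; Jiang et al., 2020). Obozov and Gasnikov (2026) give sharp bounds for one smooth function in every dimension.

The closest work to ours is by Dong et al. (2022). They lift the components to their epigraphs and choose adaptively which one to query. If $f_i$ depends on $d_i$ coordinates, their method uses $\tilde O(\sum_i d_i)$ calls. As they note, this is still $\tilde O(nd)$ for dense components. To our knowledge, no better bound with polylogarithmic dependence on $1/\varepsilon$ has been published for (1).

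**Table 1: Component calls needed for high accuracy.**

| Method | Problem class | Calls | Polynomial time? |
|---|---|---|---|
| Medyakov et al. (2025) | smooth, strongly convex | $\tilde O(nL/\mu)$ | yes |
| Allen-Zhu (2017) | smooth, strongly convex | $\tilde O(n+\sqrt{nL/\mu})$ | yes |
| Vaidya (1996) | Lipschitz, convex | $\tilde O(nd)$ | yes |
| Dong et al. (2022), dense case | Lipschitz, convex | $\tilde O(nd)$ | yes |
| **Theorem 2** | **Lipschitz, convex** | $\tilde O(d+nd^{2/3})$ | not claimed |

**Tools.** Our center is a regularized Steiner point. Its first movement bound adapts the argument of Bubeck et al. (2020) and Sellke (2020) for chasing convex bodies. Martínez-Rubio and Guzmán (2026) use regularized Gaussian selectors in a bundle method. Reweighting frequently violated constraints goes back to Clarkson (1995). Gaussian smoothing is used to reduce adaptivity by Duchi et al. (2012) and Bubeck et al. (2019). The balance behind our exponent $2/3$ is analogous to the one in ball acceleration (Carmon et al., 2020).

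## 3 CONTRIBUTIONS

- **Finite sums.** We solve (1) with $\tilde O(d+nd^{2/3})$ calls. This saves a factor $\min\{n,d^{1/3}\}$ over cutting planes with full gradients, and it is optimal for $n\le d^{1/3}$, both up to logarithms.
- **Intersections of convex sets.** The same number of separation calls suffices to find a common point of $n$ convex sets.
- **A new cutting-plane center.** We construct a center for which cuts through a Gaussian neighborhood make progress. After $b$ units of progress, it has moved by $\tilde O(b)$ in one adaptive norm and by at most $\sqrt b$ in another.

## 4 ASSUMPTIONS

Oracles are fixed functions of the query. Algorithms may be randomized, and only oracle calls are counted. Each theorem uses one of the following assumptions.

**Assumption 1.** Each $f_i$ is convex on $\mathbb B$, and the oracle returns subgradients of norm at most $1$.

**Assumption 2.** Each $f_i$ is convex and $L$-smooth on $\mathbb R^d$, and $f$ is $\mu$-strongly convex. In this case we minimize over $\mathbb R^d$.

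**Assumption 3.** The sets $K_1,\dots,K_m\subset 3\mathbb B\subset\mathbb R^D$ are compact and convex, with $m\le D$. Their intersection contains an unknown ball of known radius $r\le1$. On a query $x$, oracle $i$ accepts if $x\in K_i$. Otherwise it returns a *cut*: an affine function $h$ with $h(x)>0$ and $h\le0$ on $K_i$.

We write $|x|$ for the Euclidean norm, $\|x\|_A^2=x^\top Ax$ and $t^+=\max\{t,0\}$. We set $\Lambda=\lceil C\log(2D/r)\rceil$ for a sufficiently large absolute constant $C$.

## 5 ALGORITHMS AND CONVERGENCE ANALYSIS

We first solve the feasibility problem of Assumption 3 and then reduce (1) to it. All proofs are in the appendices.

### 5.1 A center that tolerates Gaussian noise

A *state* is a triple $\sigma=(P,Q,S)$ with the following parts:

- $P\subset3\mathbb B$ is a compact convex set containing a ball of radius $r$;
- $Q(x)$ is $\|x\|_M^2$ plus an affine function, where $M\succeq I$;
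- $S\succeq I$ is a covariance matrix.

For $\theta\sim\mathcal N(0,S)$, define

$$
\phi_\pm(\theta)=\max_{x\in P}\{\langle\theta,x\rangle\pm Q(x)\},\qquad
V=\mathbb E\phi_++\mathbb E\phi_-,\qquad
\Psi=V-\log\det S-\log\det M .
$$

Both $\phi_\pm$ are convex in $\theta$, so the maximizers $X_\pm=\nabla\phi_\pm(\theta)$ are almost surely unique. The *center* of the state is $c=\mathbb EX_-$. The minus sign makes the center stable. The plus sign lets the potential detect cuts that remove only distant corners of $P$.

We next define how a state responds to cuts. Fix a reference state $\sigma_0=(P_0,Q_0,S_0)$, with functions $\phi^0_\pm$. Let $P\subset P_0$ be compact and convex and contain a ball of radius $r$. Consider candidates $(P,Q,S)$ with $M\succeq M_0$ and $S\succeq S_0$. Write $\theta=\theta_0+\theta_1$, where $\theta_0$ and $\theta_1$ are independent centered Gaussians with covariances $S_0$ and $S-S_0$. Put

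$$
u(\theta_0)=\mathbb E_{\theta_1}\phi_-(\theta_0+\theta_1)-\phi_-^0(\theta_0),\qquad
\Xi=\Psi+\mathbb E\,\omega(u),\qquad
\omega(t)=\frac{\sqrt{1+t^2}-1}{8}.
$$

We let $\mathrm{Update}(\sigma_0,P)$ be a candidate minimizing $\Xi$. A state is *balanced* if it is obtained from $(3\mathbb B,|\cdot|^2,I)$ by one or more updates. This initial triple has $\Psi\le6\sqrt D+9\le15D$.

**Lemma 1.** *Every state with $\Psi\le15D$ satisfies $V,\log\det S,\log\det M\in[0,D\Lambda/4]$ and $S,M\preceq(D\Lambda/r)^2I$. Moreover,*

$$
\|x-y\|_S\le D\Lambda,\qquad\|x-y\|_M^2\le D\Lambda\qquad\text{for all }x,y\in P.\tag{2}
$$

*If $\Psi(\sigma_0)\le15D$, the minimum defining $\mathrm{Update}(\sigma_0,P)$ is attained, and the minimizer has $\Psi\le\Xi\le\Psi(\sigma_0)$.*

We measure progress by the potential $\Pi=\Lambda^3(\Psi-\log\det S)$. By Lemma 1, $|\Pi|\le D\Lambda^4$ for every balanced state. The cuts that make progress are described by

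$$
\nu(a)=\max_\pm\mathbb E\,|\langle a,X_\pm-\mathbb EX_\pm\rangle|,\qquad
Z=\{v:\ |\langle a,v\rangle|\le\nu(a)/8\ \text{ for all }a\}.
$$

The set $Z$ is convex and symmetric. It is also large in two different senses.

**Lemma 2.** *For a balanced state, the following hold.*

*(a) If $\|v\|_S\le1/(16\Lambda)$, then $v\in Z$.*

*(b) If $\xi\sim\mathcal N(0,\Sigma)$ with $\Sigma\preceq(D\Lambda^4M)^{-1}$, then $\xi\in Z$ with probability at least $1-e^{-\Lambda}$.*

**Lemma 3.** *Let $\sigma_0$ be balanced and $k\ge1$. For $l=1,\dots,k$, let $h_l$ be an affine function that is positive at some point of $c_{l-1}+2Z_{l-1}$. Suppose that $P_l=P_{l-1}\cap\{h_l\le0\}$ contains a ball of radius $r$, and let $\sigma_l=\mathrm{Update}(\sigma_0,P_l)$. Then $b=\Pi(\sigma_0)-\Pi(\sigma_k)$ satisfies*

$$
b\ge k,\qquad\|c_k-c_0\|_{S_0}\le\Lambda^2b,\qquad\|c_k-c_0\|_{M_0}^2\le b.
$$

All $k$ updates in Lemma 3 use the same reference state $\sigma_0$.

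### 5.2 Finding a common point

Each set $K_i$ offers some progress $b_i$, namely the decrease of $\Pi$ obtained by cutting until the center lies in $K_i$. The method looks for a set whose progress pays for the search that found it. If the search fails, most sets contain the center, and every other set contains a nearby point $y_i$. The method then adds the center to a running average.

To certify that this average becomes feasible, we keep several *anchors* $z_{ij}\in K_i$, each with a Gaussian margin. A discrepancy $c-y_i$ of scale $b_i\approx2^j$ is added to anchor $j$ and uses up part of its margin. The margin is restored in later steps.

The largest discrepancy is about $\sqrt m$ in the $M$-norm, and the margin is about $1/\sqrt D$. We can therefore average with weight about $1/\sqrt{mD}$.

Let $J=\lceil\log_2m\rceil+1$. For $0\le j<J$, set

$$
\eta=\frac{1}{\Lambda^{8}\sqrt{mD}},\qquad
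\alpha_j=\frac1{\Lambda^{7}2^{j}},\qquad
\rho_j=\frac\eta{\alpha_j}\le1,\qquad
\Sigma_j^{-1}=\Lambda^4\big(\rho_j^{-2}S+DM\big),
$$

where $S$ and $M$ belong to the current state $\sigma$. The following test leaves $\sigma$ unchanged.

**Algorithm 1: Test$(i)$**

1. For each $j$, put $\hat z_{ij}=(1-\rho_j)z_{ij}+\rho_jc$. Call oracle $i$ at $\hat z_{ij}+\xi$ for each of the $\Lambda^2$ vectors $\xi$ drawn for the pair $(i,j)$ in the current iteration.
2. If every call accepts, return $b_i=0$. Otherwise let $h$ be the first cut returned, and set $P'=P$.
3. Set $P'\leftarrow P'\cap\{h\le0\}$ and $\sigma^{(i)}\leftarrow\mathrm{Update}(\sigma,P')$. Call oracle $i$ at the center $y_i$ of $\sigma^{(i)}$. If it returns a new cut $h$, repeat this line.
4. Return $\sigma^{(i)}$, $y_i$ and $b_i=\Pi(\sigma)-\Pi(\sigma^{(i)})$.

**Algorithm 2: Sampled Cutting Planes**

1. Set $\sigma\leftarrow\mathrm{Update}((3\mathbb B,|\cdot|^2,I),3\mathbb B)$ and $x\leftarrow0$. Set all weights $w_i\leftarrow1$ and all loads $\ell_{ij}\leftarrow0$.
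2. For each $i$ in turn, call oracle $i$ at $c+\xi$ for $\Lambda^2$ independent vectors $\xi\sim\mathcal N(0,(D\Lambda^4M)^{-1})$. If a cut $h$ is returned, set $\sigma\leftarrow\mathrm{Update}(\sigma,P\cap\{h\le0\})$ and repeat for the same $i$. Otherwise set $z_{ij}\leftarrow c$ for all $j$.
3. Repeat the following iteration until $T=\lceil\Lambda/\eta\rceil$ averaging steps have been made.
   - **Draw.** For every pair $(i,j)$, draw $\Lambda^2$ independent vectors from $\mathcal N(0,\Sigma_j)$. Define probabilities $p_i\propto\sum_je^{\ell_{ij}}$.
   - **Search.** For $j=0,\dots,J-1$, draw $\Lambda^{10}2^j$ independent indices from $p$ and test them in turn. As soon as one has $b_i\ge2^j$, *commit*: set $\sigma\leftarrow\sigma^{(i)}$ and start the next iteration.
   - **Average.** If there was no commit, test every $i$ and set $x\leftarrow(1-\eta)x+\eta c$.
     - If $b_i=0$, set $w_i\leftarrow(1-\eta)w_i+\eta$. Then, for all $j$, set $z_{ij}\leftarrow z_{ij}+\frac{\eta}{w_i}(c-z_{ij})$ and $\ell_{ij}\leftarrow(\ell_{ij}-\alpha_j)^+$.
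     - If $2^j\le b_i<2^{j+1}$, set $w_i\leftarrow(1-\eta)w_i$. Then, for this $j$ only, set $z_{ij}\leftarrow z_{ij}+\frac{J\eta}{w_i}(c-y_i)$ and $\ell_{ij}\leftarrow\ell_{ij}+1$.
4. Return $x$.

The algorithm stops with failure if an instruction is undefined or if it exceeds the number of calls in Theorem 1.

Let $\Phi$ be the standard normal distribution function. We measure margins by

$$
\psi_{ij}(z)=\Phi^{-1}\big(\mathbb P\{z+\xi\in K_i\}\big),\qquad\xi\sim\mathcal N(0,\Sigma_j).
$$

The method maintains the following inequalities for all indices:

$$
\sum_ie^{\ell_{ij}}\le4m,\qquad
w_i\ge\frac34-\eta\sum_j\ell_{ij},\qquad
\psi_{ij}(z_{ij})\ge1-\frac{\ell_{ij}}\Lambda.\tag{3}
$$

They imply $\ell_{ij}\le\log(4m)\le\Lambda/2$, $w_i\ge1/2$ and $\psi_{ij}(z_{ij})\ge1/2$.

**Lemma 4.** *Suppose that Assumption 3 holds and that (3) holds at the start of an iteration. With conditional probability at least $1-5m\Lambda^3e^{-\Lambda}$, (3) holds at its end and one of the following occurs.*

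*(a) The iteration commits, decreases $\Pi$ by some $b\ge1$, and makes $O(\Lambda^{13}b)$ calls.*

*(b) The iteration makes an averaging step and $O(\Lambda^{13}m)$ calls.*

**Theorem 1.** *Suppose that Assumption 3 holds. With probability at least $1-r^2$, Algorithm 2 returns a point of $K_1\cap\dots\cap K_m$ after*

$$
O\big((D+m\sqrt{mD})\,\Lambda^{22}\big)
$$

*oracle calls.*

For $m\le\lceil D^{1/3}\rceil$, this bound is $\tilde O(D)$. Any larger number $n$ of sets can be split evenly into $\lceil D^{1/3}\rceil$ groups, each replaced by its intersection. This gives $\tilde O(D+nD^{2/3})$ separation calls for every $n$.

### 5.3 Minimizing a finite sum

We split the components into at most $\lceil d^{1/3}\rceil$ groups and apply Theorem 1 to the epigraphs of the group sums. The lifting at most doubles the dimension.

#### 5.3.1 Convex setting

**Theorem 2.** *Suppose that Assumption 1 holds and $0<\varepsilon\le1/2$. There is a randomized algorithm that, with probability at least $1-\varepsilon$, finds $x\in\mathbb B$ with $f(x)-\min_{\mathbb B}f\le\varepsilon$ using*

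$$
O\Big(\big(d+nd^{2/3}\big)\log^{23}\frac{2d}\varepsilon\Big)
$$

*component calls.*

We have not tried to reduce the power of the logarithm.

#### 5.3.2 Strongly convex setting

**Theorem 3.** *Suppose that Assumption 2 holds and $0<\varepsilon\le1/2$. With probability at least $1-\varepsilon$, a point with $f(x)-f^*\le\varepsilon(f(0)-f^*)$ can be found using $O\big((d+nd^{2/3})\log^{23}\frac{2dL}{\mu\varepsilon}\big)$ component calls.*

For $n\ge d^{1/3}$, this improves on accelerated variance reduction once $L/\mu$ exceeds $nd^{4/3}$ by a polylogarithmic factor.

## 6 LOWER BOUNDS

We use the following known fact (Nemirovski and Yudin, 1983; Braun et al., 2017). For large $d$, a randomized algorithm that minimizes every $1$-Lipschitz convex function on $\mathbb B$ to accuracy $1/d$, with probability at least $2/3$, needs $\Omega(d)$ first-order calls. It has two immediate consequences.

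**Proposition 1.** *Consider algorithms that solve (1) under Assumption 1 with probability at least $2/3$, for large $d$.*

*(a) If $\varepsilon\le1/d$, every algorithm needs $\Omega(d)$ calls.*

*(b) Suppose that the algorithm works in epochs, each of which queries every component at least once and at most a constant number of times. If $\varepsilon\le1/(nd)$, it needs $\Omega(nd)$ calls.*

By (a), Theorem 2 is optimal up to logarithmic factors for $n\le d^{1/3}$. Part (b) covers Random Reshuffle, Shuffle Once and cyclic orders. The saving in Theorem 2 therefore requires the freedom to visit some components more often than others.

## 7 CONCLUSION

Every Lipschitz convex finite sum can be minimized to high accuracy with $\tilde O(d+nd^{2/3})$ component subgradients. The benefit of the finite-sum structure thus requires neither smoothness nor good conditioning.

The result has two limitations. We do not prove a matching lower bound for $n>d^{1/3}$, so the exponent $2/3$ may not be optimal. In addition, evaluating $\phi_+$ means maximizing a convex quadratic over a convex body. This needs no oracle calls, but we do not know a polynomial-time substitute for it.

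## A GENERAL INEQUALITIES

We take $C$ so large that $\Lambda$ exceeds every absolute constant needed below, $J\le\Lambda$, and $e^{-\Lambda}\le(r/(D\Lambda))^{100}$.

Let $\theta\sim\mathcal N(0,S)$ and $\|a\|_{S^{-1}}=1$. Then $\zeta=\langle S^{-1}a,\theta\rangle$ is standard normal. The law of $\theta-\lambda a$ has density $e^{-\lambda\zeta-\lambda^2/2}$ with respect to the law of $\theta$.

**(G1)** For every square-integrable $Y$,

$$
|\mathbb E[Y\zeta]|\le\Lambda\,\mathbb E|Y|+e^{-\Lambda}(\mathbb EY^2)^{1/2}.
$$

This follows by splitting at $|\zeta|=\Lambda$ and applying Cauchy–Schwarz to the tail.

**(G2)** For Lipschitz $u$, integration by parts and the Gaussian Poincaré inequality give

$$
\langle a,\mathbb E\nabla u\rangle=\mathbb E[u\zeta],\qquad\operatorname{Var}u\le\mathbb E\|\nabla u\|_S^2.
$$

Now let $K$ be compact and convex with nonempty interior. For $\Sigma\succ0$ and $\xi\sim\mathcal N(0,\Sigma)$, put $\psi_\Sigma(z)=\Phi^{-1}(\mathbb P\{z+\xi\in K\})$.

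**(G3)** The function $\psi_\Sigma$ is concave (Ehrhard, 1983).

**(G4)** We have $|\psi_\Sigma(z+v)-\psi_\Sigma(z)|\le\|v\|_{\Sigma^{-1}}$ (Kuelbs and Li, 1998).

**(G5)** If $\psi_\Sigma(z)\ge0$, then $z\in K$, by strict separation. Moreover, with probability at least $1-e^{-\Lambda}$, the point $z+\xi$ lies within $\|\cdot\|_{\Sigma^{-1}}$-distance $\sqrt{2\Lambda}$ of $K$. This is Gaussian isoperimetry (Borell, 1975).

**(G6)** If $0\prec\Sigma'\preceq\Sigma$ and $\psi_\Sigma(z)\ge0$, then $\psi_{\Sigma'}(z)\ge\psi_\Sigma(z)$.

To prove (G6), let $g$ be a supergradient of $\psi_{\Sigma'}$ at $z$, and let $\xi''\sim\mathcal N(0,\Sigma-\Sigma')$. By (G3),

$$
\Phi(\psi_\Sigma(z))=\mathbb E\,\Phi(\psi_{\Sigma'}(z+\xi''))
\le\mathbb E\,\Phi(\psi_{\Sigma'}(z)+\langle g,\xi''\rangle)
=\Phi\bigg(\frac{\psi_{\Sigma'}(z)}{\sqrt{1+g^\top(\Sigma-\Sigma')g}}\bigg).
$$

The claim follows because $\psi_\Sigma(z)\ge0$ and the denominator is at least $1$.

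## B THE CENTER

We use one observation repeatedly. If $P$ shrinks while $Q$, $S$ and the reference state stay fixed, both $\phi_\pm$ decrease pointwise. Since $|\omega'|\le1/8$,

$$
\Xi\text{ decreases by at least }7/8\text{ of the decrease of }V.\tag{4}
$$

At the reference state itself, $u=0$ and $\Xi=\Psi(\sigma_0)$.

### B.1 Proof of Lemma 1

Let $x,y\in P$. Since $\theta$ has mean zero,

$$
V\ge\max_PQ-\min_PQ\ge\frac{Q(x)+Q(y)}2-Q\Big(\frac{x+y}2\Big)=\frac14\|x-y\|_M^2.
$$

Also $\phi_++\phi_-\ge2\max\{\langle\theta,x\rangle,\langle\theta,y\rangle\}$, so

$$
V\ge\mathbb E|\langle\theta,x-y\rangle|\ge\tfrac12\|x-y\|_S.
$$

Because $P$ contains a ball of radius $r$, we obtain $M\preceq(V/r^2)I$ and $S\preceq(V/r)^2I$. Hence

$$
V\le15D+\log\det S+\log\det M\le15D+D\log(V^3/r^4).
$$

The inequality $\log V\le\log(6D)+V/(6D)$ now gives $V=O(D\log(2D/r))$. All the stated bounds follow when $C$ is large.

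By (4), the candidate $(P,Q_0,S_0)$ has $\Xi\le\Psi(\sigma_0)$. Consider all candidates satisfying this inequality. They have $\Psi\le\Xi\le15D$, so $M$, $S$ and the oscillation of $Q$ on $P$ are bounded. This bounds the linear part of $Q$. The quantity $\mathbb E\omega(u)=\Xi-\Psi$ is also bounded, which bounds the constant term of $Q$. These candidates therefore form a nonempty compact set, on which the continuous function $\Xi$ attains its minimum. ∎

### B.2 Proof of Lemma 2

Let the state be $\mathrm{Update}(\sigma_0,P)$, and put $\gamma=1+\omega'(u(\theta_0))\in[7/8,9/8]$. The maximizers $X_\pm$ are bounded and almost surely unique. We may therefore differentiate under the expectations, by Danskin's theorem and dominated convergence.

*Varying $Q$.* Let $q$ be a quadratic polynomial with quadratic part $x^\top Ax$, where $A\succeq0$. The derivative of $\Xi$ along $Q+tq$ at $t=0$ is nonnegative:

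$$
\mathbb E\,q(X_+)-\mathbb E[\gamma\,q(X_-)]-\operatorname{tr}(M^{-1}A)\ge0.
$$

Affine $q$ of both signs give $\mathbb E\gamma=1$ and $\mathbb EX_+=\mathbb E[\gamma X_-]$. Consequently,

$$
|\langle a,\mathbb EX_+-c\rangle|=\big|\mathbb E[(\gamma-1)\langle a,X_--c\rangle]\big|\le\nu(a)/8.\tag{5}
$$

Taking $q(x)=\langle a,x-\mathbb EX_+\rangle^2\ge0$ gives

$$
H:=\operatorname{Cov}(X_+)\succeq M^{-1}.\tag{6}
$$

*Varying $S$.* Let $\|a\|_{S^{-1}}=1$ and replace $S$ by $S+taa^\top$, with $t\ge0$. By Jensen's inequality, $u$ increases pointwise. Hence $\mathbb E\omega(u)$ increases by at most $1/8$ of the increase of $\mathbb E\phi_-$.

The vector $\theta+(\sqrt{1+t}-1)\zeta a$ is Gaussian with covariance $S+taa^\top$. So the derivative of $\mathbb E\phi_\pm$ at $t=0$ equals

$$
\tfrac12\mathbb E[\zeta\langle a,X_\pm-\mathbb EX_\pm\rangle]\le\tfrac12\big(\Lambda\nu(a)+D\Lambda e^{-\Lambda}\big),
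$$

where we used (G1) and (2). The derivative of $\log\det S$ is $1$. Minimality gives $1\le\frac{17}{16}(\Lambda\nu(a)+D\Lambda e^{-\Lambda})$. By homogeneity,

$$
\nu(a)\ge\frac{\|a\|_{S^{-1}}}{2\Lambda}\qquad\text{for all }a.\tag{7}
$$

Part (a) follows from (7) and Cauchy–Schwarz.

*Part (b).* Let $Y=X_+-\mathbb EX_+$, independent of $\xi$. Given $Y$, the variable $g=\langle H^{-1}Y,\xi\rangle$ is a centered Gaussian. By (6) and (2), its variance is at most

$$
\frac{Y^\top H^{-1}Y}{D\Lambda^4}\le\frac{\|Y\|_M^2}{D\Lambda^4}\le\Lambda^{-3}.
$$

Thus $\mathbb E(|g|-1/16)^+\le e^{-2\Lambda}$. By Markov's inequality, $\mathbb E_Y(|g|-1/16)^+\le e^{-\Lambda}$ with probability at least $1-e^{-\Lambda}$ over $\xi$. On this event, for all $a$ simultaneously,

$$
|\langle a,\xi\rangle|=\big|\mathbb E_Y[\langle a,Y\rangle g]\big|
\le\frac{\nu(a)}{16}+D\Lambda e^{-\Lambda}\|a\|_{S^{-1}}\le\frac{\nu(a)}8,
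$$

by (2) and (7). ∎

### B.3 Proof of Lemma 3

*Progress.* Consider a balanced state and one of the cuts $h$. Since $h$ is not constant, we may normalize its gradient $a$ so that $\|a\|_{S^{-1}}=1$. By hypothesis, $h(c)\ge-\nu(a)/4$.

Choose the sign attaining $\nu(a)$, and write $X$ and $\phi$ for the corresponding maximizer and function. By (5), $h(\mathbb EX)\ge-3\nu(a)/8$. Together with (7), this gives

$$
\mathbb E\,h(X)^+\ge\mathbb E\langle a,X-\mathbb EX\rangle^+-\frac{3\nu(a)}8=\frac{\nu(a)}8\ge\frac1{16\Lambda}.
$$

Let $\phi'$ be the same maximum taken over $P\cap\{h\le0\}$. The point $X(\theta-a/\Lambda)$ maximizes $\langle\theta,x\rangle\pm Q(x)-h(x)/\Lambda$ over $P$, and this maximum is at least $\phi'(\theta)$. Therefore

$$
\phi(\theta)-\phi'(\theta)\ge\Lambda^{-1}h\big(X(\theta-a/\Lambda)\big)^+.
$$

The density of $\theta-a/\Lambda$ relative to $\theta$ is at least $e^{-2}$ on $\{\zeta\le\Lambda\}$. Also $h\le D\Lambda$ on $P$ by (2), because $h\le0$ somewhere on $P$. Hence

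$$
\mathbb E(\phi-\phi')\ge\frac1{e^2\Lambda}\Big(\frac1{16\Lambda}-D\Lambda e^{-\Lambda^2/2}\Big)\ge2\Lambda^{-3}.
$$

By (4), each cut lowers $\Xi$ by at least $\Lambda^{-3}$. Minimizing again, with the same reference state, can only lower it further. So $\Psi(\sigma_k)\le\Psi(\sigma_0)-k\Lambda^{-3}$. Since $S_k\succeq S_0$, we obtain $b\ge k$.

*Movement in the $S_0$-norm.* From now on, unmarked quantities belong to $\sigma_k$. We have

$$
\mathbb E\omega(u)=\Xi-\Psi\le\Psi(\sigma_0)-\Psi\le b\Lambda^{-3},
$$

so $\mathbb E|u|\le1+8b\Lambda^{-3}\le2b$. The gradient of $u$ is a difference of two points of $P_0$, and its mean is $c-c_0$. By (G2) and (2), $(\mathbb Eu^2)^{1/2}\le2b+D\Lambda$. Then (G1) and (G2) give

$$
\|c-c_0\|_{S_0}\le2\Lambda b+e^{-\Lambda}(2b+D\Lambda)\le\Lambda^2b.
$$

*Movement in the $M_0$-norm.* Replace $Q$ by $Q+t(Q_0-Q)$ and $\theta_1$ by $(1-t)\theta_1$. This is a feasible variation, with covariance $S_0+(1-t)^2(S-S_0)$. The derivative of $\Xi$ at $t=0$ is nonnegative, so

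$$
\mathbb E\,U_++\mathbb E[\gamma U_-]+2\operatorname{tr}\big(S^{-1}(S-S_0)\big)+\operatorname{tr}\big(M^{-1}(M-M_0)\big)\ge0,\tag{8}
$$

where $U_\pm=\langle\theta_0,X_\pm\rangle\pm Q_0(X_\pm)-\phi_\pm(\theta)$.

Put $X^0_-=\nabla\phi_-^0(\theta_0)$. Since $X_\pm\in P_0$ and $Q_0$ has quadratic part $\|x\|^2_{M_0}$,

$$
U_+\le\phi^0_+(\theta_0)-\phi_+(\theta),\qquad
U_-\le\phi^0_-(\theta_0)-\phi_-(\theta)-\|X_--X_-^0\|_{M_0}^2.
$$

The weight $\gamma$ depends only on $\theta_0$, and $\gamma u=u+u\,\omega'(u)\ge u$. Concavity of $\log\det$ gives $\operatorname{tr}(S^{-1}(S-S_0))\le\log\det S-\log\det S_0$, and likewise for $M$. Substituting into (8),

$$
\mathbb E\big[\gamma\|X_--X_-^0\|^2_{M_0}\big]\le V_0-V+2\log\frac{\det S}{\det S_0}+\log\frac{\det M}{\det M_0}=b\Lambda^{-3}.
$$

Since $\gamma\ge7/8$, Jensen's inequality yields $\|c-c_0\|^2_{M_0}\le b$. ∎

## C FINDING A COMMON POINT

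Every cut is nonpositive on $\bigcap_iK_i$. So all sets $P$ and $P'$ formed by the algorithms contain a ball of radius $r$.

### C.1 Proof of Lemma 4

**Step 1: the Gaussian vectors.** We require the following for all vectors drawn in the iteration, whether or not their test is run.

- Each $\xi$ belongs to $Z$.
- For each $\xi$ drawn for $(i,j)$, there is a vector $v$ with $z_{ij}+\xi-v\in K_i$ and $\|v\|_{\Sigma_j^{-1}}\le\sqrt{2\Lambda}$.
- If all $\Lambda^2$ points $\hat z_{ij}+\xi$ lie in $K_i$, then $\psi_{ij}(\hat z_{ij})\ge2$.

Each individual requirement fails with probability at most $e^{-\Lambda}$. This follows, respectively, from Lemma 2(b), from (G5), and from $\Phi(2)^{\Lambda^2}\le e^{-\Lambda}$. There are at most $3m\Lambda^3$ requirements. Assume that all of them hold.

Suppose that a cut $h$ is returned at $\hat z_{ij}+\xi$. We can write

$$
\hat z_{ij}+\xi=(1-\rho_j)(z_{ij}+\xi-v)+\rho_j\Big(c+\xi+\frac{1-\rho_j}{\rho_j}v\Big).
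$$

The first point on the right lies in $K_i$, so $h$ is positive at the second. Moreover,

$$
\|v/\rho_j\|_S\le\sqrt{2\Lambda}\,\Lambda^{-2}\le1/(16\Lambda).
$$

By Lemma 2(a), the second point lies in $c+2Z$. Every later cut in the test is positive at the current center of that test. Thus Lemma 3 applies.

It follows that $b_i\in\{0\}\cup[1,\infty)$ and that Test$(i)$ costs at most $\Lambda^3+b_i$ calls. When $b_i>0$, we also have

$$
y_i\in K_i,\qquad\|c-y_i\|_S\le\Lambda^2b_i,\qquad\|c-y_i\|_M^2\le b_i.\tag{9}
$$

**Step 2: the search.** Condition on the Gaussian vectors. The numbers $b_i$ are then fixed. By (3),

$$
p_i\ge\frac1{4m},\qquad e^{\ell_{ij}}\le4mJp_i.\tag{10}
$$

Consider the tail bound

$$
\sum_{i:\,b_i\ge2^j}p_i\le\Lambda^{-9}2^{-j}.\tag{11}
$$

If it fails for $j$, then stage $j$ of the search passes without a commit with probability at most $e^{-\Lambda}$.

If it holds for all earlier stages, then for $i\sim p$ the variable $b_i\mathbf 1\{b_i<2^j\}$ has mean at most $2J\Lambda^{-9}\le1$ and lies in $[0,2^j]$. By Chernoff's bound, the sum of its $\Lambda^{10}2^j$ sampled values is at most $3\Lambda^{10}2^j$, except with probability $e^{-\Lambda}$.

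Exclude these at most $2J$ further events. Stage $j$ then costs $O(\Lambda^{13}2^j)$ calls, apart from a committing test. A commit at stage $j$ has $b_i\ge2^j$, which proves the cost bound in (a).

If there is no commit, (11) holds for every $j$. Since $2^{J-1}\ge m$, (10) and (11) imply $b_i<2^{J-1}<2m$ for all $i$. They also imply

$$
\sum_ib_i\le4m\sum_ip_ib_i\le4m.
$$

So the averaging step is well defined, and the cost bound in (b) follows.

**Step 3: a commit preserves (3).** A commit changes no load, weight or anchor. It can only increase $S$ and $M$, so it can only decrease each $\Sigma_j$. By (G6), no margin decreases.

It remains to consider an averaging step. Primes denote the new values.

**Step 4: loads.** Fix $j$ and put $\Theta=\sum_ie^{\ell_{ij}}$. For $\ell\ge0$ and $0\le\alpha\le1$,

$$
e^{(\ell-\alpha)^+}\le e^\ell-\frac\alpha2(e^\ell-1).
$$

By (10) and the case $j=0$ of (11), the indices with $b_i>0$ contribute at most $m$ to $\Theta$. The remaining indices therefore lower $\Theta$ by at least $\frac{\alpha_j}2(\Theta-2m)$. The indices of scale $j$ raise it by at most

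$$
(e-1)\,4mJ\Lambda^{-9}2^{-j}\le m\alpha_j.
$$

Hence $\Theta'\le(1-\alpha_j/2)\Theta+2m\alpha_j\le4m$.

**Step 5: weights.** Put $L_i=\sum_j\ell_{ij}$. If $b_i>0$, then $w_i'\ge w_i-\eta$ and $L_i'=L_i+1$. If $b_i=0$, then $L_i'\ge L_i-2\Lambda^{-7}$, and

$$
1-w_i'\le(1-\eta)\Big(\frac14+\eta L_i\Big)\le\frac14+\eta\Big(L_i-\frac14\Big)\le\frac14+\eta L_i'.
$$

In both cases the second inequality in (3) is preserved. With Step 4, this gives $1/2\le w_i'\le1$.

**Step 6: margins.** Suppose that $b_i=0$. Then $z_{ij}'=(1-\beta)z_{ij}+\beta\hat z_{ij}$, where $\beta=\alpha_j/w_i'\in[\alpha_j,1]$. By (G3) and Step 1,

$$
\psi_{ij}(z'_{ij})\ge(1-\beta)\Big(1-\frac{\ell_{ij}}\Lambda\Big)+2\beta\ge1-\frac{\ell_{ij}}\Lambda+\alpha_j\ge1-\frac{\ell'_{ij}}\Lambda.
$$

Suppose instead that $2^j\le b_i<2^{j+1}$. Only anchor $j$ moves. By (9) and $b_i<2m$,

$$
\|z'_{ij}-z_{ij}\|_{\Sigma_j^{-1}}
\le2J\eta\Big(\frac{\Lambda^42^{j+1}}{\rho_j}+\Lambda^2\sqrt{2mD}\Big)
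\le2\Lambda\big(2\Lambda^{-3}+\sqrt2\,\Lambda^{-6}\big)\le\frac1\Lambda.
$$

By (G4), its margin falls by at most $1/\Lambda$, while its load rises by $1$. So (3) is preserved.

The total failure probability is at most $(3m\Lambda^3+2J)e^{-\Lambda}\le5m\Lambda^3e^{-\Lambda}$. ∎

### C.2 Proof of Theorem 1

*Initialization.* Consider one batch in Line 2 of Algorithm 2. Except with probability $(\Lambda^2+1)e^{-\Lambda}$, all its vectors lie in $Z$, and acceptance of the whole batch implies margin at least $2$ at $c$.

By Lemma 3, each rejected batch lowers $\Pi$ by at least $1$. There are therefore at most $2D\Lambda^4+m$ batches. Every later $\Sigma_j$ is dominated by the covariance used in the batch, so (G6) shows that (3) holds after Line 2.

*Number of calls.* The total decrease of $\Pi$ is at most $2D\Lambda^4$. Up to the first failure, there are thus at most $2D\Lambda^4+T+1\le D\Lambda^{10}$ iterations. A union bound limits the probability of any failure to $(D\Lambda)^{15}e^{-\Lambda}\le r^2$.

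Assume that no failure occurs. By Lemma 4, the commits cost $O(D\Lambda^{17})$ calls in total. The averaging steps cost $O(Tm\Lambda^{13})=O(m\sqrt{mD}\,\Lambda^{22})$ calls.

*Feasibility.* For the analysis, start with $s_i=0$ and, at each averaging step, set

$$
s_i\leftarrow(1-\eta)s_i+\eta\,y_i\mathbf 1\{b_i>0\}.
$$

Then $s_i$ is a nonnegative combination of points of $K_i$ with total weight $1-w_i$. Define

$$
\bar z_i=s_i+\frac{w_i}J\sum_jz_{ij}.
$$

If $b_i=0$, then $w_i'z'_{ij}=(1-\eta)w_iz_{ij}+\eta c$ for all $j$. If $b_i>0$, the anchors contribute $\eta(c-y_i)$ and $s_i$ contributes $\eta y_i$. In both cases,

$$
\bar z_i'=(1-\eta)\bar z_i+\eta c.
$$

The iterate $x$ follows the same recursion. At termination, $\delta_i=x-\bar z_i$ therefore satisfies $|\delta_i|\le3(1-\eta)^T\le3e^{-\Lambda}$.

By Lemma 1, $\Sigma_j^{-1}\preceq(D\Lambda/r)^{10}I$. Since $w_i\ge1/2$, we get $\|\delta_i/w_i\|_{\Sigma_j^{-1}}\le1/2$. Every anchor has margin at least $1/2$, so (G4) and (G5) give $z_{ij}+\delta_i/w_i\in K_i$. Finally,

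$$
x=s_i+\frac{w_i}J\sum_j\Big(z_{ij}+\frac{\delta_i}{w_i}\Big)
$$

is a convex combination of points of $K_i$. This holds for every $i$. ∎

## D MINIMIZING A FINITE SUM

### D.1 Proof of Theorem 2

Let $m=\min\{n,\lceil d^{1/3}\rceil\}$ and $D=d+m\le2d$. Split the components into groups $G_1,\dots,G_m$ of size at most $\lceil n/m\rceil$. After $n$ calls at the origin, define

$$
F_i(x)=\frac1n\sum_{l\in G_i}\big(f_l(x)-f_l(0)\big),\qquad F=\sum_iF_i.
$$

Each $F_i$ is $1$-Lipschitz, and $\sum_i|F_i|\le1$ on $\mathbb B$. Let $x^*$ be a minimizer and $F^*=F(x^*)\in[-1,0]$. For a level $\tau$, put

$$
K_i=\Big\{(x,t)\in\mathbb R^d\times\mathbb R^m:\ |x|\le1,\ |t|\le2,\ \sum_lt_l\le\tau,\ F_i(x)\le t_i\Big\}.
$$

The first three constraints are known. The last is separated by linearizing $F_i$, which costs at most $\lceil n/m\rceil$ component calls. Every common point of these sets has $F(x)\le\tau$.

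Let $r=\varepsilon/(8m)$ and suppose that $\tau\ge F^*+\varepsilon/2$. Consider the ball of radius $r$ around

$$
\big((1-r)x^*,\ (F_i(x^*)+3r)_{i\le m}\big).
$$

Its points satisfy $|x|\le1$ and $|x-x^*|\le2r$, hence $F_i(x)\le F_i(x^*)+2r\le t_i$. They also satisfy $\sum_it_i\le F^*+4mr\le\tau$ and $|t|\le1+4mr\le2$. So Assumption 3 holds.

Now bisect, starting from $[\tau_-,\tau_+]=[-1,0]$ and the stored point $0$. At the midpoint $\tau$, run Algorithm 2 and check its output with the $m$ oracles. If the output is feasible, store its $x$-part and set $\tau_+=\tau$. Otherwise set $\tau_-=\tau$.

The stored point always has $F\le\tau_+$. Unless a run fails while Assumption 3 holds, we also have $F^*\ge\tau_--\varepsilon/2$. After $\lceil\log_2(2/\varepsilon)\rceil$ runs, the stored point is $\varepsilon$-optimal. The failure probability is at most $\lceil\log_2(2/\varepsilon)\rceil r^2\le\varepsilon$.

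Since $m\sqrt{mD}=O(d)$, each run makes $O(d\Lambda^{22})$ separation calls. Each of these costs at most $1+nd^{-1/3}$ component calls, and $\Lambda=O(\log(2d/\varepsilon))$. This proves the bound. ∎

### D.2 Proof of Theorem 3

Compute all gradients at $0$ and put $R=|\nabla f(0)|/\mu$. If $R=0$, return $0$. Otherwise $|x^*|\le R$ and $f(0)-f^*\ge\mu^2R^2/(2L)$.

The functions

$$
\tilde f_i(x)=f_i(x)-\langle\nabla f_i(0)-\nabla f(0),x\rangle
$$

have average $f$, and their gradients have norm at most $2LR$ on $R\mathbb B$. Apply Theorem 2 to $\tilde f_i(Rx)/(2LR^2)$ with accuracy $\varepsilon\mu^2/(4L^2)$. ∎

## E LOWER BOUNDS

**Proof of Proposition 1.** Let $g$ be a $1$-Lipschitz convex function on $\mathbb B$.

For (a), take $f_i=g$ for every $i$. An algorithm for (1) then minimizes $g$ with the same number of calls.

For (b), take $f_1=g$ and $f_i=0$ for $i>1$. Accuracy $1/(nd)$ for $f=g/n$ is accuracy $1/d$ for $g$, so $\Omega(d)$ calls to $f_1$ are necessary. These require $\Omega(d)$ epochs, each with at least $n$ calls. ∎
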